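\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Laplacian Controllability of Composite Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A composite graph is formed by attaching a copy of a cell graph, at a fixed
vertex called the composite vertex, to every vertex of a structure graph. Both
graphs are undirected. Assuming that the cell graph is Laplacian controllable
from its composite vertex, Hsu proved that the composite graph is Laplacian
controllable from a vertex of the structure graph exactly when the structure
graph is. We prove this theorem in a few lines. A Laplacian eigenvector of the
composite graph is written as a matrix, and its eigenvalue equation is
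multiplied by the transpose of that matrix. The product is symmetric, which
forces the entries at the composite vertices to form a Laplacian eigenvector of
the structure graph. The argument also gives the distinctness of the eigenvalues
in the single-input controllable case, and it applies to any number of inputs
connected to composite vertices.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Whether a network running the consensus protocol can be steered from a few of
its agents depends on the Laplacian eigenvectors of its graph. Since the work of
Tanner~\cite{tan04}, symmetry has been recognized as an obstruction to
controllability~\cite{rah09}, and complete answers have been obtained for
families such as paths~\cite{par12} and antiregular graphs~\cite{agu15}. To
produce larger controllable networks from small ones, Hsu~\cite{hsu18} studied
the composite graph, also known as the rooted product~\cite{gm78}, in which a
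copy of a cell graph is attached at its composite vertex to each vertex of a
structure graph. The main theorem of that paper~\cite[Theorems~3.3
and~3.4]{hsu18} assumes that the cell graph is Laplacian controllable from the
composite vertex. It concludes that a vertex of the structure graph controls the
composite graph if and only if it controls the structure graph, and that the
Laplacian eigenvalues of the composite graph are then distinct.

The controllability assertion also belongs to the older theory of networks of
identical single-input single-output systems. Their controllability was
characterized by Hara, Hayakawa and Sugata~\cite{hara09}, whose work was
extended by Fuhrmann and Helmke~\cite{fh13} through strict system equivalence.
We cite these general results for priority, and compare our proof with the
direct eigenvector arguments, which follow two routes.

The first route eliminates the cells by inverting a matrix that depends on the
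eigenvalue. Hsu takes a Schur complement, and needs a column-independence lemma,
a nonsingularity lemma based on strict interlacing, and a rank count. Wang,
Chen, Wang and Tang~\cite[Theorem~5]{wang16}, in a more general setting, use the
resolvent of the cell and give a separate argument at its poles. The second
route diagonalizes the Laplacian of the structure graph. This splits the network
into rank-one perturbations of the cell and yields a complete system of product
eigenvectors. One must then show that different perturbations share no
eigenvalue, since otherwise the network has eigenvectors that are not products.
Xue and Roy~\cite[Section~III]{xue18} explain why this step cannot be omitted.
Shan and Liu~\cite[Section~3]{shan24} carry it out for rooted products with
coprime characteristic polynomials, and obtain distinct eigenvalues by means of
Wronskians and interlacing. The same decomposition has recently been applied to
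quantum state transfer~\cite{btt26}.

Our contribution is a proof that needs neither elimination nor decomposition.
One matrix multiplication shows that an \emph{arbitrary} eigenvector of the
composite graph, restricted to the composite vertices, is zero or an eigenvector
of the structure graph, and the hypothesis on the cell excludes zero. No
inverse, determinant, rank count or eigenbasis is used, and all eigenvalues are
treated alike. Beyond elementary facts on symmetric matrices, the proof quotes
only the Popov-Belevitch-Hautus (PBH) test. The second construction
of~\cite{hsu18}, a chain of antiregular graphs, is a separate result and is not
treated here.

Section~2 fixes the notation. Section~3 gives the proof, followed by an example
and the case of a path, and Section~4 concludes the paper.

\section{Preliminaries}
All graphs are finite, simple and undirected; connectedness is not needed. All
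vectors and matrices are real, and eigenvectors are nonzero by definition. We
write $e_i$ for the $i$th standard basis vector, whose size is determined by the
context, $\mathbf{1}$ for the all-ones vector, and $\otimes$ for the Kronecker
product. The Laplacian matrix $L$ of a graph is its degree matrix minus its
adjacency matrix, so $L$ is symmetric. The pair $(L,B)$ is called controllable
if the system
\[
\dot{x}=-Lx+Bu
\]
is controllable. The graph is Laplacian controllable from vertex $i$ if
$(L,e_i)$ is controllable. For symmetric matrices the PBH test takes the
following form.

\begin{thm}\label{thm:pbh}\cite[p.~145]{chen99}
The pair $(L,B)$ is controllable if and only if $B^Tx\neq0$ for every
eigenvector $x$ of $L$.
\end{thm}

\section{Main Results}
\subsection{The composite graph}
Let the structure graph $\mathbb{G}_1$ and the cell graph $\mathbb{G}_2$ have
$k_1$ and $k_2$ vertices and Laplacian matrices $L_1$ and $L_2$, and fix a
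vertex $s$ of $\mathbb{G}_2$. Take $k_1$ copies of $\mathbb{G}_2$ and denote
vertex $j$ of copy $i$ by $(i,j)$. The composite graph
$\mathcal{G}_1(\mathbb{G}_2,s)$ is obtained by joining the composite vertices
$(i,s)$ and $(i',s)$ whenever $i$ and $i'$ are adjacent in $\mathbb{G}_1$. Its
Laplacian matrix is
\[
L=I\otimes L_2+L_1\otimes e_se_s^T .
\]

We identify a vector $x$ on the composite graph with the $k_1\times k_2$ matrix
$X$ whose $(i,j)$th entry is the value of $x$ at $(i,j)$. Each row of $X$
belongs to one cell, and the $s$th column lists the values at the composite
vertices. Since $Lx$ corresponds to $XL_2+L_1Xe_se_s^T$, the equation
$Lx=\lambda x$ reads
\begin{equation}\label{eq:eig}
X(\lambda I-L_2)=L_1y\,e_s^T,\qquad\text{where } y:=Xe_s .
\end{equation}

\begin{lem}\label{lem:col}
Suppose that every eigenvector of $L_2$ has a nonzero $s$th entry. Then the
$s$th columns of the eigenvectors $X$ of $L$ are exactly the eigenvectors of
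$L_1$.
\end{lem}
\begin{pf}
Let $X\neq0$ satisfy~(\ref{eq:eig}). If $y=0$, then by~(\ref{eq:eig}) a nonzero
row of $X$ is an eigenvector of $L_2$ whose $s$th entry is zero. Hence
$y\neq0$. Multiplying~(\ref{eq:eig}) on the right by $X^T$ gives
\begin{equation}\label{eq:sym}
X(\lambda I-L_2)X^T=(L_1y)\,y^T .
\end{equation}
The left side is symmetric, so $(L_1y)\,y^T=y\,(L_1y)^T$. Applying both sides to
$y$ gives $(y^Ty)\,L_1y=(y^TL_1y)\,y$. Thus $y$ is an eigenvector of $L_1$.

Conversely, let $(\mu,v)$ be an eigenpair of $L_1$, and take any eigenpair
$(\lambda,w)$ of the symmetric matrix $L_2+\mu e_se_s^T$. Then $X:=vw^T$ is an
eigenvector of $L$, because
\[
XL_2+L_1Xe_se_s^T=vw^T(L_2+\mu e_se_s^T)=\lambda X .
\]
Its $s$th column $w_sv$ is nonzero by the first part, so $X/w_s$ is an
eigenvector of $L$ with $s$th column $v$.\qed
\end{pf}

The two parts of Hsu's theorem now follow. The first is
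\cite[Theorem~3.3]{hsu18}, and the second contains \cite[Theorem~3.4]{hsu18}.

\begin{thm}\label{thm:simple}
Suppose that every eigenvector of $L_2$ has a nonzero $s$th entry. Let $P$ be a
nonempty set of vertices of $\mathbb{G}_1$ such that every eigenvector of $L_1$
is nonzero at each $i\in P$. Then every eigenvector of $L$ is nonzero at $(i,s)$
for each $i\in P$, and $L$ has no repeated eigenvalue.
\end{thm}
\begin{pf}
The entry at $(i,s)$ is $y_i$, and $y$ is an eigenvector of $L_1$ by
Lemma~\ref{lem:col}, so $y_i\neq0$ for $i\in P$. Since $L$ is symmetric, a
repeated eigenvalue would have two independent eigenvectors. For any fixed
$i\in P$, some nontrivial combination of them would vanish at $(i,s)$, which is
impossible.\qed
\end{pf}

If $B$ is a control matrix for $\mathbb{G}_1$, then $B\otimes e_s$ connects the
same inputs to the corresponding composite vertices.

\begin{thm}\label{thm:main}
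Suppose that $\mathbb{G}_2$ is Laplacian controllable from $s$, and let $B$ be
any matrix with $k_1$ rows. Then $(L,B\otimes e_s)$ is controllable if and only
if $(L_1,B)$ is controllable. In particular, $\mathcal{G}_1(\mathbb{G}_2,s)$ is
Laplacian controllable from $(i,s)$ if and only if $\mathbb{G}_1$ is Laplacian
controllable from $i$.
\end{thm}
\begin{pf}
By Theorem~\ref{thm:pbh}, the hypothesis of Lemma~\ref{lem:col} holds. So as $x$
ranges over the eigenvectors of $L$, the column $y$ ranges over exactly the
eigenvectors of $L_1$. Since $(B\otimes e_s)^Tx=B^Ty$, the PBH conditions for
the two pairs coincide. The last assertion is the case $B=e_i$.\qed
\end{pf}

The assumption on the cell cannot be dropped. If $w$ is an eigenvector of $L_2$
with $w_s=0$, then $X=\mathbf{1}w^T$ solves~(\ref{eq:eig}) with $y=0$, so
$(L,B\otimes e_s)$ is uncontrollable for every $B$.

Several ingredients of this proof are known. Arranging a network eigenvector as
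a matrix is a standard device, used for instance in~\cite{wang16}. The product
eigenvectors $vw^T$ appear in~\cite{hsu18,xue18,shan24,btt26}. Under the
hypotheses of Theorem~\ref{thm:simple}, the fact that $y$ is an eigenvector of
$L_1$ is implicit in the Schur complement of~\cite{hsu18}. Finally, the symmetry
of~(\ref{eq:sym}) is the discrete Green identity for two rows of $X$. The same
cancellation proves the classical fact that distinct rank-one perturbations
along a cyclic vector have no common eigenvalue, a part of the
Aronszajn-Donoghue theory~\cite{sim05}. The step that we have not found in
earlier work is to apply this identity directly to the cells of an arbitrary
eigenvector, which makes the decomposition into perturbations unnecessary.

\begin{exmp}
Let $\mathbb{G}_1$ and $\mathbb{G}_2$ be the paths on three and two vertices,
and let $s=1$. Up to scaling, the eigenvectors of $L_2$ are $(1,\pm1)^T$, and
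those of $L_1$ are $(1,1,1)^T$, $(1,0,-1)^T$ and $(1,-2,1)^T$. By
Theorem~\ref{thm:main}, the composite graph is Laplacian controllable from
$(1,1)$ and from $(3,1)$, but not from $(2,1)$. With $\varphi=(1+\sqrt5)/2$, the
construction in Lemma~\ref{lem:col} gives the obstructing eigenpair
\[
\lambda=2-\varphi,\qquad
X=\begin{bmatrix}1&\varphi\\0&0\\-1&-\varphi\end{bmatrix}.
\]
\end{exmp}

\subsection{A path as the structure graph}
Combining Theorem~\ref{thm:main} with the known criterion for a
path~\cite{par12} recovers \cite[Corollary~3.5]{hsu18}. We include the
calculation for completeness.

\begin{cor}
Let $\mathbb{G}_1$ be the path with consecutive vertices $1,\dots,k_1$, and let
$\mathbb{G}_2$ be Laplacian controllable from $s$. Then
$\mathcal{G}_1(\mathbb{G}_2,s)$ is Laplacian controllable from $(i,s)$ if and
only if $\gcd(2i-1,k_1)=1$.
\end{cor}
\begin{pf}
The path has the distinct Laplacian eigenvalues $2-2\cos(r\pi/k_1)$,
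$r=0,\dots,k_1-1$, with eigenvectors whose $i$th entries are
$\cos\big(r(2i-1)\pi/(2k_1)\big)$~\cite{yueh05}. Such an entry vanishes exactly
when $r(2i-1)$ is an odd multiple of $k_1$. Put $d=\gcd(2i-1,k_1)$. If $d>1$,
this happens for $r=k_1/d$. If $d=1$, it would require $k_1\mid r$ and hence
$r=0$, for which the entry is $1$. Now apply Theorems~\ref{thm:pbh}
and~\ref{thm:main}.\qed
\end{pf}

In~\cite{hsu18} the condition is that $k_{11}=i-1$ and $k_{12}=k_1-i$ do not lie
in a common set $\mathcal{C}_j=\{j+n(2j+1):n=0,1,\dots\}$ with $j\ge1$. The two
conditions agree. Indeed, an integer $k\ge0$ lies in $\mathcal{C}_j$ exactly
when $2j+1$ divides $2k+1$, and
$\gcd(2k_{11}+1,2k_{12}+1)=\gcd(2i-1,2k_1)=\gcd(2i-1,k_1)$.

\section{Conclusions and Future Works}
When the cell graph is Laplacian controllable from its composite vertex, the
Laplacian eigenvectors of the composite graph restrict to exactly those of the
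structure graph. We have derived this from the symmetry of a single matrix
product, and Hsu's theorem on composite graphs follows by the PBH test. The
argument depends on the cells being identical, undirected and attached at one
vertex. If each cell is attached at several vertices, the right side
of~(\ref{eq:sym}) remains symmetric but can have rank greater than one. It would
be interesting to know what that weaker relation says about controllability.

\end{document}
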